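# WEIGHTED MATROID PARITY IN k-FOLD UNIONS AND BOX CONVOLUTIONS OF k-DIVISIBLE SUBMODULAR FUNCTIONS, k ≥ 11

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f:2^V\to\mathbb Z$ be a submodular function with $f(\emptyset)=0$, given by a value oracle, all of whose values are multiples of an integer $k\ge 11$. For a bidirected graph $(V,E)$ with edge costs $c$ and a vector $b\in\mathbb Z^V$ we consider the problem

$$\min\{c(F)\mid F\subseteq E,\ b+\partial F\in \mathrm B(f)\},$$

where $\mathrm B(f)$ is the base polytope of $f$. We show that a feasible set is optimal if and only if it is optimal in an ordinary matching problem built from the constraints of slack zero and one. This gives a deterministic polynomial-time algorithm. In particular, weighted matroid parity is solvable in polynomial time in the union of $k\ge11$ copies of an arbitrary matroid given by an independence oracle. For $k=1$ even the unweighted problem needs exponentially many oracle calls.

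**Key words:** *matroid parity, box convolution, submodular functions, bidirected graphs, matroid union*

**Mathematics Subject Classification:** *90C27, 05B35, 05C70*

---

## 1 Introduction

Fujishige and Patkar [8] proved that the convolution of a bisubmodular function with a box is bisubmodular. They deduced from this the min-max theorem of Cunningham and Green-Krótki [1] on $b$-matching degree sequences. If the box is replaced by a second bisubmodular polyhedron, integrality is lost, and optimizing over the common integer points includes the matroid parity problem. That problem needs exponentially many calls to an independence oracle [10, 13].

Lovász [13] solved the unweighted problem for linearly represented matroids. His min-max theorem extends to matroids with the double circuit property [3], including certain Dilworth truncations [15], and polymatroids without non-trivial compatible double circuits are treated in [16]. The weighted problem was solved for gammoids by Tong, Lawler and Vazirani [20] and for linearly represented matroids by Iwata and Kobayashi [9], who also report an independent algorithm of Pap. Approximation schemes are given in [12] for the unweighted problem and in [19] for the weighted problem on strongly base orderable matroids.

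We show that divisibility can take the place of representability. Our main result (Theorem 6.2) is a polynomial-time algorithm for minimum-cost $0/1$ submodular flows in bidirected graphs, provided that all values of the submodular function are multiples of some $k\ge 11$.

For a matroid with rank function $r$, the box convolution of $kr$ with the unit cube is the rank function of the union of $k$ copies of the matroid. Hence weighted matroid parity in such a union is tractable for $k\ge11$, whatever the matroid is (Corollary 6.3). These unions need not be representable over any field. We can also optimize over the common integer points of two reflected generalized polymatroids, each dilated by $k\ge11$ and translated, and a box whose side lengths are given in unary (Corollary 6.4).

The method replaces the base polytope, near a given point, by a network with some additional nodes. These nodes come from a tree of cuts, in the spirit of [4] and of the tight cut decomposition [14]. We do not prove any inclusion between the network polyhedron and the base polytope. We compare them through the dual solutions of Edmonds and Johnson [5].

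Section 2 contains definitions and known facts. The network is constructed in Sections 3 and 4, and its dual solutions are studied in Section 5. Section 6 gives the optimality criterion, the algorithm and their consequences.

## 2 Basic Definitions

Throughout, $k\ge11$ is an integer and $f:2^V\to k\mathbb Z$ is submodular with $f(\emptyset)=0$. Its base polytope is

$$\mathrm B(f)=\{x\in\mathbb R^V\mid x(X)\le f(X)\ (X\subseteq V),\ x(V)=f(V)\}.$$

We write $\chi_v$ for the unit vector of $v$. In a *bidirected graph* each edge $e$ has two *ends*, each of the form $\pm\chi_v$, and $\partial e$ is their sum. Loops and parallel edges are permitted. Put $\partial F=\sum_{e\in F}\partial e$. Given a bidirected graph $(V,E)$, $b\in\mathbb Z^V$ and $c\in\mathbb Z^E$, our problem is

$$\min\{c(F)\mid F\subseteq E,\ b+\partial F\in\mathrm B(f)\}.\tag{2.1}$$

For an integral $y\in\mathrm B(f)$ the *slack function* is $h(X)=f(X)-y(X)\ge0$. The difference between the two sides of any submodular inequality for $h$ is a multiple of $k$. Hence

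$$h(X)+h(Y)<k\ \Longrightarrow\ h(X)+h(Y)=h(X\cup Y)+h(X\cap Y).\tag{2.2}$$

A set of slack zero is *tight*. If $Z$ and $Z\cup D$ are tight and $Z\cap D=\emptyset$, put $h_D(W)=h(Z\cup W)$ for $W\subseteq D$. This does not depend on $Z$, because union or intersection with a tight set never increases $h$. The function $h_D$ also satisfies (2.2), and $h_D(W)\equiv-y(W)\pmod k$.

If $D_1,\dots,D_t$ are the successive differences of a chain of tight sets from $\emptyset$ to $V$, then submodularity gives

$$h(X)-\sum_{i}h_{D_i}(X\cap D_i)\in\{0,k,2k,\dots\}\qquad(X\subseteq V).\tag{2.3}$$

The differences of a maximal chain are the *atoms* of $y$. They do not depend on the chain (see [7]). For an atom $A$ we have $h_A(W)\ge1$ whenever $\emptyset\ne W\subsetneq A$. A set *splits* $A$ if it contains some but not all of its elements.

We use the following form of the theorem of Edmonds and Johnson. Here $\delta(K)$ is the set of edges with exactly one end in $K$.

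**Theorem 2.1** ([5]; see [17, Ch. 36]). *Consider the nonnegative integral solutions $z$ of $\sum_e z_e\,\partial e=\beta$ in a bidirected graph with costs $c$. A solution $z$ has minimum cost if and only if there are a rational node vector $\pi$, a laminar family $\mathcal K$ of node sets and rationals $\lambda_K>0$ $(K\in\mathcal K)$ such that*

$$c(e)\ge\langle\pi,\partial e\rangle+\sum_{K:\,e\in\delta(K)}\lambda_K\quad\text{for all }e,\text{ with equality if }z_e>0,\tag{2.4}$$

$$z(\delta(K))=1\qquad(K\in\mathcal K).\tag{2.5}$$

*The same $(\pi,\mathcal K,\lambda)$ then satisfies these conditions with every minimum-cost solution. When an optimum exists, it can be computed together with such a triple in polynomial time.*

We call $(\pi,\mathcal K,\lambda)$ a *certificate*. For making a dual solution laminar in polynomial time, see [11]. We also use freely that submodular functions can be minimized in polynomial time.

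## 3 The Unit Cuts of an Atom

Fix an integral $y\in\mathrm B(f)$ and an atom $A$. A *unit cut* is a set $S\subseteq A$ with $h_A(S)=1$, and $\mathcal S_A$ is the family of unit cuts.

Two subsets $S,T$ of $A$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $A\setminus(S\cup T)$ are all nonempty. The union and the intersection of two crossing unit cuts are unit cuts. By (2.2), the complement of a unit cut is not a unit cut.

We enlarge $A$ so that the slack of the unit cuts becomes a modular function.

**Lemma 3.1.** *There are a set $\hat A\supseteq A$ of size $O(|A|)$, a vector $w\in\mathbb Z^{\hat A}$, and for each $S\in\mathcal S_A\cup\{\emptyset,A\}$ a lift $\hat S\subseteq\hat A$ with $\hat S\cap A=S$, having the following properties.*

(a) *The lifts of $\emptyset$ and $A$ are $\emptyset$ and $\hat A$. If $S$, $T$ and $S\cap T$ have lifts, then the lift of $S\cap T$ is $\hat S\cap\hat T$. The same holds for unions.*

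(b) *We have $w(\hat A)=0$ and $w(\hat S)=1$ for $S\in\mathcal S_A$. Modulo $k$, we have $w(v)\equiv-y(v)$ on $A$ and $w(v)\equiv0$ on $\hat A\setminus A$.*

(c) *Call a subset of $\hat A$ closed if it is a union of intersections of lifts. Every nonempty proper closed set $X$ has $w(X)\ge1$, with equality only if $X$ is a lift.*

(d) *The set $\hat A$ and the vector $w$ can be computed in polynomial time. So can, for each $p\in\hat A$, the minimal unit cuts whose lifts contain $p$ and the maximal unit cuts whose lifts avoid $p$.*

*Proof.* Take a maximal cross-free family $\mathcal C\subseteq\mathcal S_A$. By [4], the elements of $A$ can be placed at the nodes of a tree whose edges correspond to the members of $\mathcal C$, each member being the set of elements on one side of its edge.

At a node $t$, the elements beyond an incident edge form a *branch*. The branch is *positive* if it belongs to $\mathcal C$, and *negative* if its complement does. Give $t$ the weight

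$$\#\{\text{negative branches}\}-\#\{\text{positive branches}\}.$$

The weights sum to $0$, and they sum to $1$ on the side of each member of $\mathcal C$. We have $-y(S)\equiv1$ for unit cuts $S$, and $y(A)\equiv 0$. Hence the weight of $t$ is congruent to $-y(A_t)$, where $A_t$ is the set of elements placed at $t$.

If $A_t\neq\emptyset$, distribute the weight of $t$ over $A_t$ so that $w(v)\equiv-y(v)$. If $A_t=\emptyset$ and the weight is nonzero, call $t$ a *hub* and let $w(t)$ be its weight. Let $\hat A$ consist of $A$ and the hubs.

Let $t$ be a hub with $w(t)<0$. It has $a\ge k$ positive branches. We put $t\in\hat S$ when $S$ meets at least two of them. For a hub with $w(t)>0$ we put $t\notin\hat S$ when $A\setminus S$ meets at least two negative branches. Complementation exchanges these two cases, so we prove (a) at a hub with $w(t)<0$.

We first show that

$$\text{a unit cut meeting two positive branches misses at most one.}\tag{3.1}$$

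While $S$ crosses a branch $Z$, replace $S$ by $S\cup Z$ if $Z$ is positive, and by $S\setminus Z$ if $Z$ is negative. The result is a unit cut that meets the same positive branches and crosses no branch. If it splits a branch, then it contains all the other branches. Otherwise it is a union of branches, and so belongs to $\mathcal C$ by maximality. Its complement then lies in one branch. This proves (3.1).

If $t\notin\hat S\cup\hat T$, then $S\cup T$ meets at most two positive branches. If $S\cup T$ has a lift, then by (3.1) it meets at most one. This proves the assertion on unions.

Now let $S,T$ be unit cuts with $t\in\hat S\cap\hat T$. Let $Z$ be a positive branch that meets $S$ and $T$ but not $S\cap T$. The disjoint sets $S\cap Z$ and $T\cap Z$ have slack $1$ or $2$, so (2.2) gives $h_A((S\cup T)\cap Z)\ge2$. If we add such branches to $S\cup T$ one at a time, each therefore lowers the slack by at least one. Since $h_A(S\cup T)\le2$, there are at most two of them. So $S\cap T$ meets at least $a-4\ge2$ positive branches, and (a) follows.

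The lift of a member of $\mathcal C$ contains exactly the hubs on its side of the tree, so it has weight $1$. Any other unit cut $S$ crosses some $Z\in\mathcal C$. Both $S\cap Z$ and $S\cup Z$ cross fewer members of $\mathcal C$ than $S$ does. By (a) and induction, $w(\hat S)=1+1-1=1$. This proves (b).

For (c) we use the uncrossing argument of [6]. Call a nonempty intersection of one or more lifts of unit cuts a *cell*. By (a), two of these unit cuts can be replaced by their intersection unless their union is $A$. So a cell is an intersection of $j\ge1$ lifts with pairwise disjoint complements, and its weight is $j$. If two cells $\bigcap\hat S_i$ and $\bigcap\hat T_j$ meet, then their union $\bigcap(\hat S_i\cup\hat T_j)$ is a cell or $\hat A$. Hence every nonempty proper closed set is a disjoint union of cells, which proves (c).

Finally, a set crossing no member of a cross-free family is a union of parts at some node of its tree, the parts being the branches and the single elements at that node. Single parts and their complements can be tested directly. For the other candidates we fix two parts inside and two outside, and minimize $h_A$. Thus $\mathcal C$ can be built in polynomial time.

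The condition $p\in\hat S$ says that $S$ includes one of $O(|A|^2)$ explicit nonempty sets. So each minimal unit cut satisfying it is the least minimizer of $h_A$ among the sets that include one of these and avoid a given element. The maximal unit cuts are found symmetrically. ∎

## 4 The Local Network

Apply Lemma 3.1 to every atom of $y$. Let $\hat V$ be the disjoint union of the sets $\hat A$, so that $w\in\mathbb Z^{\hat V}$. Vectors on $V$ are extended to $\hat V$ by zeros.

Call $X\subseteq V$ *thin* if $X\cap A\in\mathcal S_A\cup\{\emptyset,A\}$ for every atom $A$. Its lift $\hat X$ is the union of the lifts of these pieces. By (2.3), $h(X)$ is at least the number of atoms split by $X$, which equals $w(\hat X)$. Call a thin set *flat* if equality holds.

An ordered pair $(p,q)$ of distinct nodes of $\hat V$ is an *arc* if no flat set has a lift containing $p$ but not $q$. An arc is *internal* if both nodes lie in the same $\hat A$. Every unit cut of $A$ extends to a flat set by adding a tight set. Therefore the closed subsets of $\hat A$ are exactly those that no internal arc leaves.

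**Lemma 4.1.** *If $X$ is thin but not flat, then some arc leaves $\hat X$. Such an arc can be found in polynomial time.*

*Proof.* **Step 1: reduction to two atoms.** For each atom $A$ split by $X$, add to $y$ one vector $\chi_u-\chi_v$ with $u\in A\cap X$ and $v\in A\setminus X$. By (2.3) the result is a base. Let $h'$ be its slack function. Then $h'(X)>0$.

Refine a maximal chain of $h$-tight sets by replacing each split atom $A$ with the two blocks $A\cap X$ and $A\setminus X$, in this order. The new chain is $h'$-tight. Move the blocks contained in $X$ to the front by exchanging adjacent blocks. Since $h'(X)>0$, some exchange is the first to destroy tightness.

Thus there are blocks $D=A\cap X$ and $D'=A'\setminus X$, from different atoms $A$ and $A'$, and an $h'$-tight chain through $Z\subset Z\cup D'\subset Z\cup D'\cup D$ such that $h'(Z\cup D)>0$. For $W\subseteq A$ and $U\subseteq A'$ put

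$$\Delta(W,U)=h'_{D\cup D'}\big((W\cap D)\cup(D'\setminus U)\big)-h'_D(W\cap D)-h'_{D'}(D'\setminus U).$$

By submodularity, $\Delta$ is nonnegative and is nondecreasing in each argument. Call $(W,U)$ *good* if $\Delta(W,U)=0$, and *bad* otherwise. The pair $(A,A')$ is bad.

Let $Y$ be flat. Then $h'(Y)$ is the sum of the $h'$-slacks of its pieces in the atoms of $y$, and each of these is at most $2$. By (2.2), it is also the sum of the slacks of its pieces in the blocks. Apply (2.3) to the chain above, with $D$ and $D'$ merged. This shows that $(Y\cap A,A'\setminus Y)$ is good.

Put

$$\mathcal W=\mathcal S_A\cup\{A\},\qquad \mathcal U=\{A'\setminus S\mid S\in\mathcal S_{A'}\}\cup\{A'\},$$

and lift complements to complements. Then $D\in\mathcal W$ and $D'\in\mathcal U$. Say that $(W,U)\in\mathcal W\times\mathcal U$ *covers* the pairs in $\hat W\times\hat U$.

A pair in $\hat D\times\hat D'$ that no good pair covers is an arc leaving $\hat X$. By Lemma 3.1(d) and the monotonicity of $\Delta$, we can test each pair in polynomial time. It remains to derive a contradiction from the assumption

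$$\text{every pair in }\hat D\times\hat D'\text{ is covered by a good pair.}\tag{4.1}$$

**Step 2: three facts.** We state them for $\mathcal W$. They hold for $\mathcal U$ by symmetry, with $-w$ in place of $w$.

(i) If $W,W'\in\mathcal W$ have intersecting lifts, then $W\cup W'\in\mathcal W$. If also $W\cup W'\ne A$, then $W\cap W'\in\mathcal W$. This follows from Lemma 3.1(a) and the closure of unit cuts under uncrossing.

(ii) Let each of $W_1,W_2$ be an intersection of at most two members of $\mathcal W$. If $(W_1,U)$ and $(W_2,U)$ are good, then so is $(W_1\cup W_2,U)$.

Indeed, $\alpha(W)=h'_D(W\cap D)$ is at most $2$ on $\mathcal W$, and hence at most $4$ on $W_1$ and $W_2$. By (2.2) it is modular on this pair. Since $\Delta(\cdot,U)+\alpha$ is submodular, (ii) follows.

(iii) If $W_0\in\mathcal W$ and $(W_0,U)$ is bad, then there is $p\in\hat W_0\cap\hat D$ such that $(W_0\cap W,U)$ is bad for every $W\in\mathcal W$ with $p\in\hat W$.

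To see this, consider the maximal $W\in\mathcal W$ for which $(W_0\cap W,U)$ is good. They differ from $A$, and by (i) and (ii) their lifts are disjoint. Suppose that these lifts cover $\hat W_0\cap\hat D$. This set has weight at most $2$, and by Lemma 3.1(c) each nonempty piece of it has weight at least $1$. So there are at most two pieces, and (ii) shows that $(W_0,U)$ is good, a contradiction.

**Step 3: the contradiction.** Let $\Omega$ be the set of those $p\in\hat D$ for which $(W,A')$ is bad whenever $W\in\mathcal W$ and $p\in\hat W$. Every node given by (iii) lies in $\Omega$.

Call a good pair $(W,U)\in\mathcal W\times\mathcal U$ *critical* if $(W,A')$ and $(A,U)$ are bad. Its *inner side* is $\Omega\cap\hat W$ and its *outer side* is $\Omega\setminus\hat W$. A critical pair exists: apply (iii) to each coordinate of $(A,A')$ and cover the resulting pair of nodes by (4.1). Choose a critical pair $(W,U)$ and one of its sides with the fewest nodes, preferring an inner side in case of a tie.

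*Suppose that the chosen side is inner.* Apply (iii) to each coordinate of $(W,A')$ to obtain $p\in\Omega\cap\hat W$ and $q$. Cover $(p,q)$ by a good pair $(W',U')$. Then $(W,U')$ is bad and $(W',U')$ is critical. Applying (iii) to $(W,U')$ gives $p'\in\Omega\cap\hat W$, and $p'\notin\hat W'$ because $(W',U')$ is good.

If $W\cup W'=A$, then the outer side of $(W',U')$ lies in the chosen side and misses $p$. Otherwise $(W\cap W',U')$ is critical, and its inner side lies in the chosen side and misses $p'$. Both cases contradict the choice.

*Suppose that the chosen side is outer.* Apply (iii) to each coordinate of $(A,U)$ to obtain $p\in\Omega\setminus\hat W$ and $q\in\hat U$. Cover $(p,q)$ by a good pair $(W',U')$. This pair is critical, and $(A,U\cap U')$ is bad.

By our preference, the inner side of $(W',U')$ is not contained in the chosen side. So $\hat W\cap\hat W'$ contains a node of $\Omega$. By (ii), $(W\cup W',U\cap U')$ is good, whence $W\cup W'\ne A$. Therefore $W\cap W'\in\mathcal W$, and $(W\cap W',A')$ is bad.

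Again by (ii), $(W\cap W',U\cup U')$ is good. So $U\cup U'\ne A'$, and $U\cap U'\in\mathcal U$. Now $(W\cup W',U\cap U')$ is critical, and its outer side lies in the chosen side and misses $p$. This is a contradiction. ∎

## 5 Certificates

Let $F$ be feasible for (2.1) and put $y=b+\partial F$. The *local problem* $\mathrm M(y)$ is to minimize $c(F')$ over $F'\subseteq E$ and nonnegative integral flows $\varphi$ on the arcs, subject to

$$b+\partial F'+\sum_{(p,q)}\varphi(p,q)(\chi_q-\chi_p)=y+w.\tag{5.1}$$

By Lemma 3.1(b), (c) and the feasibility theorem for uncapacitated flows, $F'=F$ satisfies (5.1) with a flow on internal arcs. Moreover, each internal arc $(p,q)$ is used by some such flow, since $w-\chi_q+\chi_p$ is still nonnegative on closed sets.

To apply Theorem 2.1, replace each edge $e\in E$ with ends $a,a'$ by three uncapacitated edges with boundaries $a+\chi_r$, $\chi_r+\chi_{r'}$ and $\chi_{r'}+a'$. Here $r,r'$ are new nodes with demand $1$, and the first edge carries the cost $c(e)$. We call these the *outer edges*.

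In this section $(\pi,\mathcal K,\lambda)$ is a certificate for the optimality of $F$ in $\mathrm M(y)$. We allow some non-internal arcs to have been omitted from that problem.

Represent $\mathcal K$ by a tree $T$ with one edge of length $\lambda_K$ for each $K$, and denote this edge by $K$ as well. Each $p\in\hat V$ is placed at a node of $T$, so that functions on $T$ and the distance $d$ of $T$ apply to $p$. Call a pair $(p,q)$ *allowed* if

$$\pi(p)\ge\pi(q)+d(p,q).\tag{5.2}$$

This is (2.4) for an arc of cost zero, so all arcs present are allowed. An *ideal* is a subset of $\hat V$ that no allowed pair leaves. Put

$$G(X)=f(X\cap V)-(y+w)(X)=h(X\cap V)-w(X)\qquad(X\subseteq\hat V).$$

The function $G$ is submodular, its values are multiples of $k$, and $G(\emptyset)=G(\hat V)=0$. The certificate is *valid* if $G(X)\le0$ for every ideal $X$.

We need a description of the ideals. Given an orientation of $T$, let $s_0$ be a function on $T$ that increases by $\lambda_K$ along each edge $K$. Call $\ell=\pi+s_0$ the *level*. A function $\psi$ on $T$ is *admissible* if it drops by an amount in $[0,2\lambda_K]$ along each edge $K$. Equivalently, $s_0+\psi$ is $1$-Lipschitz. The ideals are exactly the sets

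$$X(\psi)=\{p\in\hat V\mid \ell(p)+\psi(p)\le0\},\qquad\psi\text{ admissible}.\tag{5.3}$$

These sets are ideals by (5.2). Conversely, a nonempty ideal $X$ is obtained from $s_0+\psi=\min_{p\in X}(d(\cdot,p)-\pi(p))$.

**Lemma 5.1.** *If the certificate is not valid, then some thin set that is not flat has a lift that is an ideal. In polynomial time we can find such a set or conclude that the certificate is valid.*

*Proof.* **Step 1: the atoms in the tree.** By Lemma 3.1(c) the internal arcs connect each $\hat A$. If $K$ splits $\hat A$, then some internal arc of $\hat A$ crosses $K$. This arc is used by some flow for $F$, and flows in different atoms can be combined freely. By (2.5), $K$ therefore splits no other $\hat A'$. Also $w(K\cap\hat A)=\pm1$, according to the direction of the arc. So all internal arcs crossing $K$ do so in the same direction.

Orient the tree edge $K$ in that direction, and orient the remaining edges arbitrarily. Every internal arc satisfies (5.2) with equality, so $\ell$ has a constant value $\ell_A$ on $\hat A$. The edges that split $\hat A$ form a subtree $T_A$, and these subtrees are edge-disjoint.

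For admissible $\psi$, let $n_A$ be the number of edges of $T_A$ with $\psi\le-\ell_A$ at exactly one end. The number $w(X(\psi)\cap\hat A)$ counts the units of flow in $\hat A$ that enter $X(\psi)$. Each such unit crosses one of these $n_A$ edges, so by (2.5) there are at most $n_A$ units.

The number $h_A(X(\psi)\cap A)-w(X(\psi)\cap\hat A)$ is thus at least $-n_A$. It is a multiple of $k$, so it is nonnegative when $n_A\le1$. By (2.3),

$$G(X(\psi))\ge-\sum_{A:\,n_A\ge2}n_A.\tag{5.4}$$

**Step 2: a minimal violation is monotone.** Scale $\pi$ and $\lambda$ to integers, and take $s_0$ integral. Among the integral admissible $\psi$ with $G(X(\psi))>0$, choose one with the least total drop over the edges of $T$. Subject to this, let the sum of its values be least. Note that $G(X(\psi))\ge k$.

Suppose that $\psi$ is not constant, and contract the edges on which it does not change. Let $m$ be the number of local maxima or the number of local minima of $\psi$ in the contracted tree, whichever is larger.

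Every leaf is a local extremum, so at most $2m-2$ nodes have degree three or more. These nodes and the extrema divide the contracted tree into at most $4m-3$ paths, which we call *threads*. The function $\psi$ is monotone on each thread.

Say there are $m$ maxima; for minima we raise instead of lowering. Lowering one maximum by $1$ keeps $\psi$ admissible and reduces its total drop. So it gives an ideal with $G\le0$. Different maxima add disjoint sets to $X(\psi)$. If $\psi'$ results from lowering all of them, then submodularity gives

$$G(X(\psi'))\le-(m-1)\,G(X(\psi))\le-(m-1)k.\tag{5.5}$$

The function $\psi'$ is still weakly monotone on each thread. So, for $\psi'$, a thread contributes at most $1$ to any $n_A$. If $n_A\ge2$, then $T_A$ has edges in at least two threads. Being connected, it contains an end edge of every thread in which it has an edge. Hence each thread contributes to at most two such atoms, and (5.4) gives

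$$G(X(\psi'))\ge-(8m-6).$$

Since $k\ge11$, this and (5.5) force $m=1$.

Thus $\psi$ is constant, or it changes only on edges $K_1,\dots,K_t$ that lie in this order on a path $\Pi$ along which it descends. In both cases $n_A\le1$ for all $A$. By Lemma 3.1(c), $X(\psi)$ is the lift of a thin set. This set is not flat because $G(X(\psi))>0$.

**Step 3: there are few candidates.** In the nonconstant case let $\Pi$ begin with $K_1$ and end with $K_t$. We claim that $\psi$ drops by exactly $2\lambda_K$ on each edge $K\ne K_t$ of $\Pi$ that is oriented along $\Pi$.

Otherwise, let $K_j$ be the first of $K_2,\dots,K_t$ after $K$. Lower $\psi$ by $1$ on the component of $T-\{K,K_j\}$ between these two edges. This keeps the total drop and reduces the sum of the values, so it gives $G\le0$. Lowering the maximum also gives $G\le0$, and the two operations act on disjoint parts of $T$. Performing both gives $G\le-k$. But the resulting function is still monotone along $\Pi$, contrary to (5.4). This proves the claim.

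The edges of $\Pi$ with the opposite orientation have no drop. So $K_1$ and $K_t$ determine $\psi$ up to one additive constant on each side of $K_t$. Each pair $(K_1,K_t)$ therefore yields $O(|\hat V|^2)$ candidates for $X(\psi)$, and the constant case yields $O(|\hat V|)$. We test them all. ∎

The next lemma shows that a valid certificate can be moved from one optimal solution to another, although their local networks may differ.

**Lemma 5.2.** *If the certificate is valid, then $F$ is optimal for* (2.1). *Moreover, every optimal solution $F'$ of* (2.1) *is optimal in its own local problem $\mathrm M(y')$, where $y'=b+\partial F'$.*

*Proof.* Add all allowed pairs to $\mathrm M(y)$ as arcs. The certificate still proves that $F$ is optimal. If $F'$ is feasible for (2.1), then validity gives $y'(X)\le f(X\cap V)\le(y+w)(X)$ for every ideal $X$. So $F'$ satisfies (5.1) with an integral flow $\varphi$ on allowed pairs, and $c(F')\ge c(F)$.

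Now let $F'$ be optimal, so that $(F',\varphi)$ satisfies (2.4) and (2.5). Each $K$ is crossed by exactly one unit, which lies either on an outer edge or in $\varphi$. In the latter case orient $K$ along that unit, and otherwise orient it arbitrarily. Define $s_0$ and $\ell$ from this orientation. Both ends of each unit of $\varphi$ then have the same level.

Let $h'$ be the slack function of $y'$. By validity, and since $y+w\equiv0\pmod k$, every ideal $X$ satisfies

$$\#\{\text{units of }\varphi\text{ entering }X\}-h'(X\cap V)\in\{0,k,2k,\dots\}.\tag{5.6}$$

From now on, atoms, unit cuts and lifts refer to $y'$.

No unit enters a sublevel set of $\ell$. So these sets are tight, and $\ell$ has a constant value $\ell_A$ on each atom $A$. Next fix $K$ and a level $\theta$, and consider

$$\{p\mid\ell(p)<\theta\}\cup\{p\mid \ell(p)=\theta,\ p\text{ lies on the head side of }K\}.$$

This is an ideal by (5.3). One unit enters it if $K$ is crossed by a unit of $\varphi$ of level $\theta$, and none enters otherwise. By (5.6) and (2.3) we obtain:

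($*$) If $K$ is crossed by a unit of $\varphi$, then $K$ splits exactly one atom. This atom has the level of the unit, and its part on the head side of $K$ is a unit cut. Otherwise $K$ splits no atom.

We now discard the hubs of $y$ and place those of $y'$ in $T$. Let $p$ be a hub of the atom $A$. If $K$ splits $A$, put $p$ on the head side of $K$ exactly when $p$ lies in the lift of the unit cut in ($*$). If $K$ does not split $A$, put $p$ on the side containing $A$. By Lemma 3.1(a), no two of the chosen sides are disjoint. So they have a common node of $T$, where we place $p$. Define $\pi(p)=\ell_A-s_0(p)$.

We check (2.4) and (2.5) for $F'$ in $\mathrm M(y')$, with any flow on internal arcs. Nothing has changed for the outer edges. An internal arc crosses tree edges only from tail to head, and its ends have the same level. So it satisfies (5.2) with equality. By ($*$) and Lemma 3.1(b), the new flow crosses each $K$ as often as $\varphi$ did, which gives (2.5).

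It remains to show that every arc of $\mathrm M(y')$ satisfies (5.2). Let $(p,q)$ violate (5.2). Choose $s$ to increase at full slope along the path of $T$ from $p$ to $q$, to have the slopes of $s_0$ elsewhere, and to satisfy $\pi(p)+s(p)=0$. Then $\pi(q)+s(q)>0$. The function $\psi=s-s_0$ is admissible, changes only along that path, and is monotone there. So it crosses each threshold on at most one edge of $T$.

It follows from ($*$) that $Y=\{v\in V\mid\ell(v)+\psi(v)\le0\}$ is thin. Its lift is given by the same inequality, so it contains $p$ but not $q$.

A unit of $\varphi$ of level $\theta$ that enters the ideal $X(\psi)$ crosses the unique edge at which $\psi$ passes $-\theta$. Hence different entering units have different levels. By ($*$), $Y$ splits an atom at each of these levels. So (5.6) shows that $h'(Y)$ is at most the number of atoms split by $Y$. Thus $Y$ is flat, and $(p,q)$ is not an arc. ∎

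## 6 The Optimality Criterion and the Algorithm

**Theorem 6.1.** *Let the values of the submodular function $f$ be multiples of an integer $k\ge11$. A feasible set $F$ is optimal for* (2.1) *if and only if it is optimal in $\mathrm M(b+\partial F)$.*

*Proof.* Suppose that $F$ is optimal in its local problem, and take a certificate. No arc leaves an ideal, so Lemmas 4.1 and 5.1 show that the certificate is valid. By Lemma 5.2, $F$ is optimal. The same lemma gives more:

($**$) If one feasible set is optimal in its local problem, then so is every optimal set of the same instance.

Suppose that the converse fails. Among all instances, choose an optimal $F$ and a cheaper solution of its local problem that differ in the least number $m$ of edges. Absorb the other edges into $b$. Reverse the signs of the boundary and the cost of each remaining edge of $F$, adjusting $b$ accordingly.

We may thus assume that $|E|=m$, that $F=\emptyset$ and $y=b$, and that $E$ is feasible in $\mathrm M(y)$ with $c(E)<0$.

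By (5.1), $(\partial E)(Z)\le0$ for every tight set $Z$, with equality for $Z=V$. By Hall's theorem, the positive ends of the edges can be matched with the negative ends so that, whenever $\chi_u$ is matched with $-\chi_v$, the least tight set containing $u$ contains $v$. Then $y+\chi_u-\chi_v\in\mathrm B(f)$.

If every edge had its two ends matched together, then a single edge of negative cost would be feasible, contrary to the optimality of $\emptyset$. So there are distinct edges $e_1,e_2$, with ends $a_1,a_1'$ and $a_2,a_2'$, such that

$$y+a_1+a_2\in\mathrm B(f).\tag{6.1}$$

Construct a new instance $I$ as follows. Delete $e_1$ and $e_2$, and replace $b$ by $y+a_1+a_2$. Add two elements $r_1,r_2$ that do not affect $f$ and have $b(r_i)=0$. For $i=1,2$ add

- an edge with ends $-a_i$ and $\chi_{r_i}$, of cost $0$, and
- an edge with ends $a_i'$ and $\chi_{r_i}$, of cost $c(e_i)$.

Finally, add an edge $g$ with ends $-\chi_{r_1}$ and $-\chi_{r_2}$, of a cost $\mu$ to be chosen.

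Every base vanishes at $r_1$ and $r_2$, and no arc is incident with them. So a solution of $I$, or of one of its local problems, is of one of two kinds. It uses none of the five new edges, or it uses $g$ and exactly one other edge at each $r_i$.

The solutions of the second kind correspond to the solutions of the original instance, with $\mu$ added to the cost. Feasible solutions of the first kind exist by (6.1). Let $F^*$ be a cheapest one, and put $\mu=c(F^*)$. Then $F^*$ and the solution corresponding to $F$ are both optimal in $I$.

We claim that $F^*$ is optimal in its local problem. A cheaper local solution would differ from $F^*$ in at most $m-2$ old edges and possibly in three new edges. The boundary of these three edges is a sum of two signed unit vectors, so we can replace them by a single edge with the same boundary and total cost. Delete the other new edges. In the resulting instance $F^*$ is still optimal, and it has a cheaper local solution differing in at most $m-1$ edges. This contradicts the choice of $m$ and proves the claim.

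By ($**$), the solution corresponding to $F$ is optimal in its local problem for $I$. But the solution corresponding to $E$ is cheaper. This contradiction completes the proof. ∎

**Theorem 6.2.** *If $f$ is given by a value oracle and its values are multiples of a given integer $k\ge11$, then problem* (2.1) *can be solved in deterministic polynomial time.*

*Proof.* We first test a feasible set $F$ for optimality. Start with the internal arcs only, which are computable by Lemma 3.1(d), and solve the local problem with the current arcs.

If there is a cheaper solution, then $F$ is not optimal, by Theorem 6.1. Otherwise apply Lemma 5.1 to a certificate. If it is valid, then $F$ is optimal by Lemma 5.2. If it is not, then Lemma 4.1 gives an arc leaving an ideal. This arc is new, so we add it and repeat. There are at most $|\hat V|^2$ rounds.

If $F$ is not optimal, examine the edges one at a time. Freeze an edge at its status in $F$ whenever $F$ remains non-optimal afterwards. At the end, every cheaper solution that respects the frozen edges changes all the other edges. Changing them therefore gives a cheaper feasible set.

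We now use cost scaling as in [18]. An optimum for the costs $\lfloor c/2^{j+1}\rfloor$ is within $|E|$ of the optimum for $\lfloor c/2^j\rfloor$. So $O(|E|\log(\|c\|_\infty+2))$ improvements suffice.

It remains to find a first feasible set. Using the box convolution (see [7] and [8, Remark 3.9]), find an integral $x\in\mathrm B(f)$ such that each $|x(v)-b(v)|$ is at most the number of edge ends at $v$. If there is none, or if $f(V)-b(V)$ is odd, the problem is infeasible.

Otherwise $x-b$ is the boundary of at most $|E|$ artificial edges. Add these edges, each with cost $1+\sum_e|c(e)|$, and start from the set that they form. The optimum avoids them exactly when the original problem is feasible. ∎

**Corollary 6.3.** *Let $k\ge11$, and let a matroid be given by an independence oracle, with its ground set partitioned into weighted pairs. The following can be found in deterministic polynomial time:*

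(a) *a maximum-weight set of pairs whose union can be partitioned into $k$ independent sets;*

(b) *a minimum-weight set of pairs whose union contains $k$ disjoint bases, if there is one.*

*Proof.* Let $N$ be the ground set and $r$ the rank function. Put $V=N\cup\{v_0\}$ and $b=0$. For each pair $\{u,v\}$ take an edge with boundary $\chi_u+\chi_v$. Its cost is minus the weight in (a), and the weight in (b). Add equally many loops with boundary $-2\chi_{v_0}$ and cost zero.

For $X\subseteq N$ define

$$\text{(a)}\quad f(X)=kr(X),\quad f(X\cup\{v_0\})=0,$$

$$\text{(b)}\quad f(X)=k|X|,\quad f(X\cup\{v_0\})=k(r(X)-r(N)).$$

Both functions are submodular. For the union $I$ of the chosen pairs, the nontrivial constraints are $|I\cap X|\le kr(X)$ in (a), and $|I\setminus X|\ge k(r(N)-r(X))$ in (b). By Edmonds' covering and packing theorems [2] (see [17, Ch. 42]), these are the required conditions. ∎

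Deleting one coordinate of a base polytope and reversing the signs of some of the others gives a *reflected generalized polymatroid*. Such a polytope is a bisubmodular polyhedron.

**Corollary 6.4.** *Let $Q_1,Q_2\subseteq\mathbb R^N$ be reflected generalized polymatroids, given by value oracles for integral submodular functions. Let $k\ge11$ and $t_1,t_2,l,u\in\mathbb Z^N$ with $l\le u$. A linear function can be minimized over the integer points of*

$$(t_1+kQ_1)\cap(t_2+kQ_2)\cap\{x\mid l\le x\le u\}$$

*in time polynomial in the input size and in $L=\|u-l\|_1$.*

*Proof.* Let $f$ be $k$ times the direct sum of the two submodular functions. Let $b$ represent the point $l$ in both summands, with the two deleted coordinates $v_1,v_2$ chosen to give the correct totals.

For each $v\in N$ take $u(v)-l(v)$ parallel edges between its two copies. Give them the signs of the reflections and the cost of $v$. The required changes at $v_1$ and $v_2$ have equal parity and are at most $L$ in absolute value. So they can be supplied by $L$ edges of cost zero for each boundary $\pm\chi_{v_1}\pm\chi_{v_2}$. Now apply Theorem 6.2. ∎

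**Remark 6.5.** Replace each element of the Vámos matroid by $k$ parallel copies, and take the union of $k$ copies of the result. On unions of parallel classes its rank is $k$ times the Vámos rank, so it violates Ingleton's inequality. Hence for every $k\ge11$, Corollary 6.3 applies to matroids that are not representable over any field, and which are therefore not covered by [9, 20].

**Remark 6.6.** Theorem 6.2 is false for $k=1$, by [10, 13]. Our proof does not cover $2\le k\le10$, and we have not tried to optimize the constant. Nor does it cover edge capacities given in binary, or bisubmodular polyhedra other than those in Corollary 6.4.

## References

[1] W.H. Cunningham and J. Green-Krótki, b-matching degree-sequence polyhedra, *Combinatorica* 11 (1991) 219–230.

[2] J. Edmonds, Minimum partition of a matroid into independent subsets, and Lehman's switching game and a theorem of Tutte and Nash-Williams, *Journal of Research of the National Bureau of Standards* 69B (1965) 67–72 and 73–77.

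[3] A. Dress and L. Lovász, On some combinatorial properties of algebraic matroids, *Combinatorica* 7 (1987) 39–48.

[4] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Mathematics* 1 (1977) 185–204.

[5] J. Edmonds and E.L. Johnson, Matching: a well-solved class of integer linear programs, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 89–92.

[6] S. Fujishige, Structures of polyhedra determined by submodular functions on crossing families, *Mathematical Programming* 29 (1984) 125–141.

[7] S. Fujishige, *Submodular Functions and Optimization*, Second Edition, Elsevier, 2005.

[8] S. Fujishige and S.B. Patkar, The box convolution and the Dilworth truncation of bisubmodular functions, *Pacific Journal of Optimization* 20 (2024) 389–401.

[9] S. Iwata and Y. Kobayashi, A weighted linear matroid parity algorithm, in: *Proceedings of STOC 2017*, pp. 264–276; full version arXiv:1905.13371.

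[10] P.M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM Journal on Computing* 11 (1982) 184–190.

[11] A.V. Karzanov, How to tidy up a symmetric set-system by use of uncrossing operations, *Theoretical Computer Science* 157 (1996) 215–225.

[12] J. Lee, M. Sviridenko and J. Vondrák, Matroid matching: the power of local search, in: *Proceedings of STOC 2010*, pp. 369–378.

[13] L. Lovász, The matroid matching problem, in: *Algebraic Methods in Graph Theory*, Colloquia Mathematica Societatis János Bolyai 25, North-Holland, 1981, pp. 495–517.

[14] L. Lovász, Matching structure and the matching lattice, *Journal of Combinatorial Theory, Series B* 43 (1987) 187–222.

[15] M. Makai, Matroid matching with Dilworth truncation, in: *EuroComb 2005*, DMTCS Proceedings AE, 2005, pp. 175–180.

[16] M. Makai, G. Pap and J. Szabó, Matching problems in polymatroids without double circuits, in: *Proceedings of IPCO 2007*, Lecture Notes in Computer Science 4513, Springer, pp. 167–181.

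[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[18] A.S. Schulz, R. Weismantel and G.M. Ziegler, 0/1-integer programming: optimization and augmentation are equivalent, in: *Proceedings of ESA 1995*, Lecture Notes in Computer Science 979, Springer, pp. 473–483.

[19] J.A. Soto, A simple PTAS for weighted matroid matching on strongly base orderable matroids, arXiv:1102.3491.

[20] P. Tong, E.L. Lawler and V.V. Vazirani, Solving the weighted parity problem for gammoids by reduction to graphic matching, in: *Progress in Combinatorial Optimization*, Academic Press, 1984, pp. 363–374.
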